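# A Short Convergence Proof for a Nonmonotone Smoothing Newton Method for the Generalized Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained convergence proof for the smoothing Newton method of Li and Che for the generalized nonlinear complementarity problem over a polyhedral cone. If the step lengths have an infinite sum, the merit function tends to zero. If they have a finite sum, the smoothing parameter stays away from zero. It follows that an accumulation point gives a solution whenever one of the definiteness conditions of Li and Che holds there, or the Newton directions are bounded on a subsequence converging to it. If an accumulation point is a BD-regular solution, the whole sequence converges superlinearly, and quadratically when the data have locally Lipschitz derivatives. The original paper contains two versions of the line search. For the printed version, its global theorem holds without further assumptions. For the version used in its proofs, an example shows that some assumption at the accumulation point is needed.

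## 1. Introduction

Let $F,G:R^n\to R^n$ be continuously differentiable. For $A\in R^{s\times n}$ and $B\in R^{t\times n}$, put

$$\mathcal K=\{v\mid Av\ge0,\ Bv=0\},\qquad \mathcal K^\circ=\{A^\top\lambda+B^\top\mu\mid\lambda\ge0,\ \mu\in R^t\}.$$

The generalized nonlinear complementarity problem (GNCP) asks for a point $x$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0. \tag{1.1}$$

Wang et al. [1] treated (1.1) by a nonsmooth Levenberg–Marquardt method, and Zhang et al. [2] by a smoothing Newton-type method. Li and Che [3] smoothed the penalized Fischer–Burmeister function [4] and used an iteration of the type introduced by Qi, Sun, and Zhou [5]. Their line search is the nonmonotone one of Zhang and Hager [6], which had been applied to smoothing methods in [7, 8]. Their main result consists of global convergence [3, Theorem 4.4] and fast local convergence [3, Theorem 4.5].

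The global proofs known to us for this family of methods maintain an inequality that bounds the smoothing parameter from below in terms of merit values; see [3, 5] and, more recently, [9]. The nonmonotone proofs in [3, 9] then establish monotonicity of several auxiliary sequences, identify the limits of the merit and reference values, and pass to a limiting Newton equation.

Our proof needs none of these steps. With $\xi_k$ the step length, $C_k$ the reference value, and $\epsilon^k$ the smoothing parameter, the update formulas give

$$C_{k+1}\le(1-\kappa\xi_k)C_k,\qquad \epsilon^{k+1}>(1-\xi_k)\epsilon^k$$

for a constant $\kappa>0$. If $\sum\xi_k=\infty$, the first inequality gives $C_k\to0$. Otherwise the second keeps the accumulation points in the smooth region, where backtracking along bounded directions cannot produce vanishing steps. We also need no formula for a generalized Jacobian, no semismoothness theorem, and no theorem turning stationary points into solutions.

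The scope of the result is as follows. We prove [3, Theorem 4.5] as stated. We also prove [3, Theorem 4.4] as stated when the line search is read as printed. However, the proof in [3] uses a different test, for which that statement is false without a further assumption (Example 5.1). That proof tacitly assumes, in [3, (4.23)], that the Newton directions converge along a subsequence. For this test we prove the theorem when the directions are merely bounded along a convergent subsequence of iterates. We also prove it when either definiteness condition of [3] holds at the accumulation point.

Several ingredients are known. The decrease of $C_k$ comes from [6]; see also [10, Lemma 4.2] and [3, (4.18)]. Products $\prod(1-\xi_k)$ are familiar from infeasible interior-point methods [11]. The nonsingularity proof condenses that of [3, Theorem 3.2], and the local proof is the classical one [5, 12, 13], with the required estimate checked directly. The simplification we contribute is the use of summability to control the smoothing parameter.

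Section 2 contains the reformulation and a remainder estimate, and Section 3 treats its zeros and its Jacobian. Convergence is proved in Section 4. The counterexample is in Section 5, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $f'$ is the Jacobian of $f$, $\nabla f=(f')^\top$, and $\mathcal N(\cdot)$ denotes a null space.

## 2. Preliminaries

Fix $\alpha>0$. Following [3], let

$$\phi(\epsilon,a,b)=a+b-\sqrt{a^2+b^2+2\epsilon^2}+\frac\alpha4\left(a+\sqrt{a^2+4\epsilon^2}\right)\left(b+\sqrt{b^2+4\epsilon^2}\right). \tag{2.1}$$

For $z=(\epsilon,x,\lambda,\mu)\in R^{1+n+s+t}$, define

$$H(z)=\begin{pmatrix}\epsilon\\ \big(\phi(\epsilon,[AF(x)]_i,\lambda_i)\big)_{i=1}^s\\ BF(x)\\ G(x)-A^\top\lambda-B^\top\mu\end{pmatrix},\qquad T(z)=\frac12\|H(z)\|^2. \tag{2.2}$$

*Definition 2.1.* A zero $\hat z$ of $H$ is *BD-regular* if every limit of Jacobians $H'(w^j)$, taken at points of differentiability $w^j\to\hat z$, is nonsingular.

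Given a base point $\hat z$ and a map $f$ differentiable at $z$, write

$$R_f(z)=f(z)-f(\hat z)-f'(z)(z-\hat z).$$

**Lemma 2.2.** *The map $H$ is locally Lipschitz, and it is continuously differentiable where $\epsilon>0$. As $z\to\hat z$ with $\epsilon>0$, we have $R_H(z)=o(\|z-\hat z\|)$. If $F'$ and $G'$ are Lipschitz near $\hat x$, then $R_H(z)=O(\|z-\hat z\|^2)$.*

*Proof.* The map $H$ is built by composition from $F$, $G$, polynomials, and the norms of the vectors $(a,b,\sqrt2\epsilon)$, $(a,2\epsilon)$, and $(b,2\epsilon)$. These vectors are nonzero when $\epsilon>0$, which proves the first sentence.

By the mean value theorem, the first remainder estimate holds for $C^1$ maps and the second for maps with locally Lipschitz derivative. Both hold for the norm: it is smooth near a nonzero base point, and at the base point $0$ its remainder at $u\neq0$ is $\|u\|-u^\top u/\|u\|=0$. Finally, both estimates can be checked componentwise, and they pass to compositions of locally Lipschitz maps because

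$$R_{g\circ f}(z)=R_g(f(z))+g'(f(z))R_f(z),$$

where $R_g$ has base point $f(\hat z)$. □

## 3. Stationary Points and Nonsingularity

**Lemma 3.1.** *If $H(z)=0$, then $z$ is a stationary point of $T$ and $x$ solves the GNCP.*

*Proof.* Since $H$ is locally Lipschitz, $T(z+h)=O(\|h\|^2)$, so $\nabla T(z)=0$. Next, $\epsilon=0$, and

$$\phi(0,a,b)=a+b-\sqrt{a^2+b^2}+\alpha\max\{a,0\}\max\{b,0\}$$

has the sign of $\min\{a,b\}$. Hence $\min\{[AF(x)]_i,\lambda_i\}=0$ for all $i$. The last two blocks of (2.2) now give $F(x)\in\mathcal K$, $G(x)\in\mathcal K^\circ$, and $F(x)^\top G(x)=\lambda^\top AF(x)=0$. □

We shall use the following condition at a point $x$:

$$(F'(x)p)^\top G'(x)p>0\quad\text{whenever } p\ne0 \text{ and } BF'(x)p=0. \tag{3.1}$$

It holds if $\nabla F(x)\nabla G(x)^\top$ is positive definite, as in [3, Theorems 3.2 and 4.3]. It also holds if $\nabla F(x)^{-1}\nabla G(x)$ is positive definite on $\mathcal N(B)$, as in [3, Theorem 3.1]: evaluate that quadratic form at $F'(x)p$.

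**Theorem 3.2.** *If $\epsilon>0$ and (3.1) holds at $x$, then $\mathcal N(H'(z))=\{(0,0,0,r)\mid B^\top r=0\}$. If also $B$ has full row rank, then $H'(z)$ is nonsingular.*

*Proof.* For $\epsilon>0$,

$$\phi_a=1-\frac a{\sqrt{a^2+b^2+2\epsilon^2}}+\frac\alpha4\left(1+\frac a{\sqrt{a^2+4\epsilon^2}}\right)\left(b+\sqrt{b^2+4\epsilon^2}\right)>0,$$

and by symmetry $\phi_b>0$. By the first row of $H'(z)$, a null vector has the form $(0,p,q,r)$. With $u=F'(x)p$, the other rows read

$$(\phi_a)_i[Au]_i+(\phi_b)_iq_i=0\quad(1\le i\le s),\qquad Bu=0,\qquad G'(x)p=A^\top q+B^\top r.$$

Thus $u^\top G'(x)p=\sum_iq_i[Au]_i\le0$, and (3.1) forces $p=0$. The equations then reduce to $q=0$ and $B^\top r=0$. □

## 4. The Algorithm and Its Convergence

The following is the algorithm of [3], with the recursion for $\rho_k$ written in closed form. We abbreviate $T_k=T(z^k)$.

*Algorithm 4.1.*

*Step 1.* Choose $\delta,\gamma,\eta_{\max}\in(0,1)$, $\sigma\in(0,1/2)$, and $z^0$ with $0<\gamma\epsilon^0<1$. Put $\nu=2(1-\gamma\epsilon^0)$, $\bar\epsilon=(\epsilon^0,0,0,0)$, $C_0=T_0$, $Q_0=1$, and $k=0$.

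*Step 2.* Stop if $T_k=0$. Otherwise put $\rho_k=\gamma\min\{1,T_0,\dots,T_k\}$.

*Step 3.* Find $d^k$ with

$$H(z^k)+H'(z^k)d^k=\rho_k\bar\epsilon. \tag{4.1}$$

*Step 4.* Let $\xi_k$ be the largest $\xi\in\{1,\delta,\delta^2,\dots\}$ with

$$T(z^k+\xi d^k)\le(1-\sigma\nu\xi)C_k. \tag{4.2}$$

*Step 5.* Put $z^{k+1}=z^k+\xi_kd^k$, choose $\eta_k\in[0,\eta_{\max}]$, and put

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\left(1-\frac1{Q_{k+1}}\right)C_k+\frac{T_{k+1}}{Q_{k+1}}. \tag{4.3}$$

Increase $k$ by one and return to Step 2.

Test (4.2) is the one used in the analysis in [3]; see (4.18) and (4.21) there. The test printed in the algorithm of [3], apparently with a misplaced parenthesis, is

$$T(z^k+\xi d^k)\le\left[1-2\sigma(1-\gamma\epsilon^0\xi)\right]C_k. \tag{4.2$'$}$$

The two tests agree at $\xi=1$. We use (4.2) unless stated otherwise. Note that $0<\sigma\nu<1$, and put $\kappa=(1-\eta_{\max})\sigma\nu$.

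**Lemma 4.2.** *With either test, all iterates satisfy $\epsilon^k>0$ and $T_k\le C_k$. Each direction and each accepted step satisfy*

$$T'(z^k)d^k\le-\nu T_k, \tag{4.4}$$

$$\epsilon^{k+1}>(1-\xi_k)\epsilon^k, \tag{4.5}$$

$$C_{k+1}\le(1-\kappa\xi_k)C_k. \tag{4.6}$$

*With test (4.2′), moreover, $C_{k+1}\le(1-\kappa)C_k$.*

*Proof.* Until the algorithm stops, $0<\rho_k\le\gamma\min\{1,T_k\}\le\gamma\sqrt{T_k}$. Since $|\epsilon^k|\le\sqrt{2T_k}$, multiplying (4.1) by $H(z^k)^\top$ gives

$$T'(z^k)d^k=-2T_k+\rho_k\epsilon^0\epsilon^k\le-\nu T_k.$$

The first row of (4.1) gives

$$\epsilon^{k+1}=(1-\xi_k)\epsilon^k+\xi_k\rho_k\epsilon^0, \tag{4.7}$$

which proves (4.5) and, by induction, $\epsilon^k>0$.

Also by induction, $1\le Q_k\le1/(1-\eta_{\max})$. So $C_{k+1}$ is a convex combination of $C_k$ and $T_{k+1}$, with weight at least $1-\eta_{\max}$ on $T_{k+1}$. Test (4.2) gives $T_{k+1}\le(1-\sigma\nu\xi_k)C_k$, and test (4.2′) gives the stronger bound $T_{k+1}\le(1-\sigma\nu)C_k$. The remaining claims follow. □

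**Theorem 4.3.** *If $T_k>0$, $B$ has full row rank, and (3.1) holds at $x^k$, then iteration $k$ is well defined.*

*Proof.* By Theorem 3.2, (4.1) has a unique solution. By (4.4), $T(z^k+\xi d^k)\le(1-\nu\xi)T_k+o(\xi)$. Since $\sigma<1$ and $0<T_k\le C_k$, every small $\xi>0$ satisfies (4.2). □

**Theorem 4.4.** *Let Algorithm 4.1 generate an infinite sequence $\{z^k\}$ with an accumulation point $\hat z$. Assume one of the following:*

(a) *$\hat\epsilon=0$, or $H'(\hat z)$ is nonsingular;*

(b) *$B$ has full row rank and (3.1) holds at $\hat x$;*

(c) *$d^k$ is bounded along some subsequence on which $z^k\to\hat z$.*

*Then $T_k\to0$. Consequently, every accumulation point is a stationary point of $T$, and its $x$-component solves the GNCP. With test (4.2′), the same conclusions hold without (a), (b), or (c).*

*Proof.* By Lemma 3.1, it suffices to show that $T_k\to0$. With test (4.2′), Lemma 4.2 gives $T_k\le(1-\kappa)^kC_0$. With test (4.2), it gives

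$$T_k\le C_k\le C_0\exp\Big(-\kappa\sum_{j<k}\xi_j\Big),$$

so we only have to exclude the case $\sum\xi_j<\infty$.

In that case choose $N$ with $\sum_{j\ge N}\xi_j\le1/2$. By (4.5),

$$\epsilon^k\ge\epsilon^N\prod_{j=N}^{k-1}(1-\xi_j)\ge\frac{\epsilon^N}2>0\qquad(k\ge N).$$

Hence $\hat\epsilon>0$, so $T(\hat z)>0$ and $H$ is $C^1$ near $\hat z$. Now (b) implies (a) by Theorem 3.2, and (a) implies (c) by (4.1).

Take $k$ along the subsequence in (c), and put $\tau_k=\xi_k/\delta\to0$. The mean value theorem, the continuity of $T'$ at $\hat z$, and (4.4) give

$$T(z^k+\tau_kd^k)\le(1-\nu\tau_k)T_k+o(\tau_k).$$

Since $\sigma<1$ and $T_k\to T(\hat z)>0$ on this subsequence, the right side is eventually at most $(1-\sigma\nu\tau_k)T_k\le(1-\sigma\nu\tau_k)C_k$. So the trial step $\tau_k>\xi_k$ satisfies (4.2), contrary to the choice of $\xi_k$. □

**Theorem 4.5.** *Let Algorithm 4.1, with either test, generate an infinite sequence $\{z^k\}$. Suppose that an accumulation point $\hat z$ is a BD-regular zero of $H$. Then:*

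(1) *$\hat x$ solves the GNCP;*

(2) *$\xi_k=1$ for all large $k$, and $z^k\to\hat z$ Q-superlinearly. The convergence is Q-quadratic if $F'$ and $G'$ are Lipschitz near $\hat x$.*

*Proof.* Part (1) is Lemma 3.1. For (2), there is an $M$ such that $\|H'(z)^{-1}\|\le M$ for all $z$ near $\hat z$ with $\epsilon>0$. Otherwise the Jacobians, which are locally bounded, would have a singular limit at $\hat z$.

Put $e_k=\|z^k-\hat z\|$. The following estimates hold as $e_k\to0$, uniformly in $k$. Since $H$ is locally Lipschitz, $\rho_k\le\gamma T_k=O(e_k^2)$. By (4.1) and Lemma 2.2,

$$\|z^k+d^k-\hat z\|=\left\|H'(z^k)^{-1}\big(\rho_k\bar\epsilon-R_H(z^k)\big)\right\|=o(e_k). \tag{4.8}$$

Also $e_k\le M\|H(z^k)-R_H(z^k)\|\le M\|H(z^k)\|+o(e_k)$, so $e_k^2=O(T_k)$. Therefore

$$T(z^k+d^k)=o(e_k^2)=o(T_k).$$

Since $T_k\le C_k$, there is an $\omega>0$ such that $e_k<\omega$ implies $\xi_k=1$ and $e_{k+1}\le e_k/2$. Some iterate satisfies $e_k<\omega$, so all later ones do, and $e_k\to0$. Now (4.8) reads $e_{k+1}=o(e_k)$. If $F'$ and $G'$ are Lipschitz near $\hat x$, Lemma 2.2 improves the bound in (4.8) to $O(e_k^2)$. □

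*Remark 4.6.* The rank assumption in Theorem 4.4(b) can be dropped. The map $H$ is invariant under translation by $L=\{(0,0,0,r)\mid B^\top r=0\}$. Thus the projection of $d^k$ onto $L^\perp$ also solves (4.1) and gives the same trial values of $T$. Once $\hat\epsilon>0$ is known, Theorem 3.2 shows that $H'(\hat z)$ is injective on $L^\perp$. The projections are therefore bounded as $z^k\to\hat z$, and the last paragraph of the proof applies to them.

*Remark 4.7.* The only property of $\rho_k$ used above is $0<\rho_k\le\gamma\min\{1,T_k\}$. Theorems 4.3–4.5 hold for every such choice, even one that is not monotone or that tends to zero arbitrarily fast. The inequality $\epsilon^k\ge\rho_k\epsilon^0$, on which the proof in [3] depends, plays no role.

## 5. A Counterexample

Newton iterations with a line search can stall at singular nonstationary points [14]. The next example shows a failure of this kind for Algorithm 4.1 with test (4.2), even though both definiteness conditions of [3] hold at every iterate.

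*Example 5.1.* Let $n=2$, $A=(1\ \ 0)$, $B=(0\ \ 1)$, and $F(x)=G(x)=(x_1,\,1+x_2^2)^\top$. Then

$$H(z)=\big(\epsilon,\ \phi(\epsilon,x_1,\lambda),\ 1+x_2^2,\ x_1-\lambda,\ 1+x_2^2-\mu\big)^\top,$$

so $T\ge1/2$. This GNCP has no solution, which [3, Theorem 4.4] permits. Take any admissible parameters and any starting point with $x_2^0$ transcendental over $\mathbb Q(\delta)$.

*The sequence is infinite.* When $x_2\ne0$, both $\nabla F\nabla G^\top=\operatorname{diag}(1,4x_2^2)$ and $\nabla F^{-1}\nabla G=I$ are positive definite, so Theorem 4.3 applies. The third row of (4.1) gives

$$(2-\xi_k)(x_2^k)^2-2x_2^{k+1}x_2^k-\xi_k=0.$$

If $x_2^{k+1}$ were algebraic over $\mathbb Q(\delta)$, then $x_2^k$ would be too. By induction, every $x_2^k$ is transcendental and hence nonzero.

*The sequence is bounded.* The inequality $T_k\le C_0$ bounds $\epsilon^k$, $x_2^k$, $\mu^k$, $x_1^k-\lambda^k$, and $\phi(\epsilon^k,x_1^k,\lambda^k)$. By (2.1), $|\phi(\epsilon,a,b)|\to\infty$ when $|a|\to\infty$ with $\epsilon$ and $a-b$ bounded. So $x_1^k$ and $\lambda^k$ are bounded as well.

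*No accumulation point is stationary.* Since $\rho_k\ge\gamma/2$, (4.7) gives $\epsilon^k\ge\gamma\epsilon^0/2$ for all $k$. Thus every accumulation point has $\epsilon>0$. If such a point were stationary, then

$$0=\partial_{x_1}T+\partial_\lambda T=(\phi_a+\phi_b)\phi$$

would force $\phi=0$. But then $\partial_\epsilon T=\epsilon>0$, a contradiction.

## 6. Conclusion

Global convergence of the method of Li and Che follows from three one-step inequalities and the divergence of the sum of the step lengths. For the line search analyzed in [3], it suffices that one of the conditions of Theorem 4.4 holds at a single accumulation point, and Example 5.1 shows that these conditions cannot all be omitted. At a BD-regular solution, one elementary remainder estimate gives the superlinear rate, and the quadratic rate when $F'$ and $G'$ are locally Lipschitz.
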